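\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\SO}{\ensuremath{\mathsf{SO(3)}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newtheorem{prop}{Proposition}

\title{\LARGE\bf Uniform Almost Global Exponential Attitude Tracking\\ by Continuous Feedback on \SO:\\ A Sharp Regularity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
Smooth attitude controllers can stall for arbitrarily long at large errors, and the usual remedies are discontinuous or hybrid. This paper determines how much regularity must be given up to remove the stall. For a fully actuated rigid body with known inertia and measured state, a memoryless feedback with concave modulus of continuity $\omega$ on bounded sets can satisfy one exponential tracking estimate from almost every initial attitude and angular velocity if and only if $\int_0^1 ds/\omega(s)<\infty$. The controller is explicit. Under white torque noise of any positive intensity, it converges in mean square from every initial state, up to a residual proportional to the noise variance, with a rate and an overshoot that do not depend on the intensity. A second feedback, which is locally H\"older continuous with every exponent below one, gives the noise-free almost global estimate for a fixed command with arbitrary positive gains and no information about the inertia.
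\end{abstract}

\section{Introduction}

Spacecraft, aerial vehicles and underwater robots must often recover from large attitude errors in a predictable time. The topology of the rotation group $\SO$ makes this difficult, because no continuous time-invariant feedback renders an attitude globally asymptotically stable~\cite{BhaBer}. Smooth geometric controllers attract almost every initial state~\cite{Kod,ChaSanMcC}, but their convergence time is unbounded near the exceptional states.

Lee~\cite{Lee10} addressed this slowdown with an attitude error vector that does not vanish at half turns. He proved exponential tracking when the inertia is known, and exponential stabilization when it is not. Both results require the initial angular velocity error to lie below a bound that depends on the gain and shrinks to zero as the attitude error approaches $180^\circ$. The feedback is discontinuous at every half turn.

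Later work removed the restriction on the initial state by other kinds of discontinuity. Hybrid controllers use logic or auxiliary states that jump. They achieve robust global asymptotic stability~\cite{MaySanTee,WanTay} and global exponential stability~\cite{Lee15,BerAbdTay}. The globally exponentially convergent controller analyzed in~\cite{Lop} switches with the sign of a quaternion. The torque in~\cite{LeeChaEun} is continuous in time, but it depends discontinuously on the stored initial condition. H\"older continuous attitude controllers are also known~\cite{BohSan}, with the aim of finite-time arrival at the command.

We ask how regular a memoryless feedback can be if a single exponential estimate is to hold from almost every initial state, with no bound on the angular velocity. For a modulus of continuity $\omega$, let $M=\int_0^1ds/\omega(s)$. The results are as follows.
\begin{itemize}
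\item If $M<\infty$ and the inertia is known, an explicit feedback with modulus $\omega$ on bounded sets gives such an estimate for every smooth command, at any prescribed rate. With white torque noise, however weak, a mean-square estimate holds from \emph{every} initial state. Its rate and overshoot do not deteriorate as the noise vanishes (Proposition~\ref{prop:track}).
\item If $M=\infty$, neither property can be achieved, even by a time-varying feedback. The dependence of our noise-free rate on $M$ is of the best possible order (Proposition~\ref{prop:nec}).
\item For any $p>1$, a feedback with modulus $s\log^{2p}(2+1/s)$ gives the noise-free estimate for all positive gains. For a fixed command it uses neither the inertia nor a bound on it (Proposition~\ref{prop:free}).
\end{itemize}
Thus both conclusions of~\cite{Lee10} can be obtained on a set of full measure, and without a discontinuity. To our knowledge, the threshold and the estimate that is uniform in the noise are new in attitude control. Unlike hybrid controllers, ours have no global guarantee against adversarial measurement errors.

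Several ideas come from elsewhere. The condition $M=\infty$ is Osgood's uniqueness criterion~\cite{Osg}. Small noise is known to select the solutions of scalar non-Lipschitz equations that leave an unstable equilibrium immediately~\cite{BafBal,DelFla}. Convergence times that are uniform over almost all initial states in a ball were obtained for the discontinuous normalized gradient flow in~\cite{MurSweKar}, which also uses a change of time and the stable manifold theorem. Our variable $z$ resembles the velocity-dependent switching variable of~\cite{MaySanTee}, and implicitly defined gains appear in~\cite{PolEfiPer}.

Section~\ref{sec:dyn} gives the model and the definitions. Section~\ref{sec:ctrl} develops the controllers and the converse, and Section~\ref{sec:ex} works out an example.

\section{Rigid Body Attitude Dynamics}\label{sec:dyn}

Let $R\in\SO$ be the attitude, $\Omega\in\R^3$ the body angular velocity, $J=J^T>0$ the inertia matrix and $u\in\R^3$ the control moment. Writing $\hat ab=a\times b$, with $\vee$ the inverse of the hat map, the model is
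\begin{equation}
\dot R=R\hat\Omega,\qquad J\,d\Omega=(u-\Omega\times J\Omega)\,dt+\nu\,dB.\label{eq:model}
\end{equation}
Here $B$ is a standard Brownian motion in $\R^3$ and $\nu\ge0$. Unless noise is mentioned, $\nu=0$.

A command is any smooth curve $R_d(t)$, with $\dot R_d=R_d\hat\Omega_d$. As in~\cite{Lee10}, we put
\begin{gather*}
Q=R_d^TR,\qquad e_\Omega=\Omega-Q^T\Omega_d,\\
u_f=\Omega\times J\Omega-J(\hat\Omega Q^T\Omega_d-Q^T\dot\Omega_d).
\end{gather*}
The error $x=(Q,e_\Omega)$ lies in $\X=\SO\times\R^3\subset\R^{12}$ and obeys
\begin{equation}
\dot Q=Q\hat e_\Omega,\qquad J\,de_\Omega=(u-u_f)\,dt+\nu\,dB.\label{eq:err}
\end{equation}

For calculations we write $Q=I+2y\hat v+2\hat v^2$, where the unit quaternion $q=(y,v)$ is determined up to sign. When $y>0$, the vector $v$ is the attitude error vector of~\cite{Lee10}, and $2(1-y)$ is the error function used there. Along a trajectory we choose $q$ continuously, so that
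\begin{equation}
\dot y=-\tfrac12v\cdot e_\Omega,\qquad \dot v=\tfrac12(ye_\Omega+v\times e_\Omega).\label{eq:quat}
\end{equation}
Two attitudes satisfy
\begin{equation}
\|Q-\tilde Q\|_F^2=8\{1-(q\cdot\tilde q)^2\}.\label{eq:dist}
\end{equation}
Our feedback laws do not depend on the sign of $q$, so no quaternion has to be stored.

For a constant $k>0$, the size of the error is measured by
\[
N=(\|v\|^2+\|\eps\|^2)^{1/2},\qquad \eps=\frac{e_\Omega}{2k}.
\]
Note that $\|v\|=\sin(\theta/2)$, where $\theta\in[0,\pi]$ is the rotation angle of $Q$. We call the zero error \emph{uniformly almost globally exponentially stable} if there are constants $C,\lambda>0$ and an open, positively invariant set of full measure in $\X$, containing the zero error, from which solutions are unique, exist for all $t\ge0$, and satisfy
\begin{equation}
N(t)\le CN(0)e^{-\lambda t}.\label{eq:UE}
\end{equation}
The same $C$ and $\lambda$ must serve the whole set. The choice of $k$ in the definition of $N$ affects only $C$.

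A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. On bounded sets this normalization loses no generality. Concavity gives $\omega(s)\ge\min\{s,1\}$ and $\omega(cs)\le c\,\omega(s)$ for $c\ge1$. A continuous map $f(t,x)$ is \emph{$\omega$-continuous} if, on every bounded set of times and states, there is a constant $K$ with
\begin{equation}
\|f(t,x)-f(t,\tilde x)\|\le K\omega(\|x-\tilde x\|).\label{eq:mod}
\end{equation}
An $\omega$-continuous feedback makes the vector field of \eqref{eq:err} $\omega$-continuous. We set
\[
M=\int_0^1\frac{ds}{\omega(s)}\in[1,\infty].
\]
For example, $M=1/(1-\gamma)$ if $\omega(s)=s^\gamma$ on $[0,1]$ with $0<\gamma<1$. If $\omega(s)$ is comparable to $s\log^p(1/s)$ near zero, then $M<\infty$ exactly when $p>1$.

\section{Continuous Tracking Control on $\SO$}\label{sec:ctrl}

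\subsection{Error Function}

Fix a modulus with $M<\infty$. Let $\phi(s)=\operatorname{sgn}(s)\,\omega(|s|)$, and define
\[
z=y-v\cdot\eps,\qquad \mathcal S=\{x\in\X\,|\,z=0\}.
\]
By \eqref{eq:quat}, $z=y+\dot y/k$ is a linear prediction of $y$. Our attitude error vector is $\phi(z)v$. For $b\ge0$, we also define
\begin{gather*}
H_b(z)=\int_0^{|z|}\frac{s\,ds}{s\,\omega(s)+b},\qquad G_b=\frac{H_b(1)-H_b(z)}{M},\\
\mathcal W=2\|\eps\|^2+2(1-|z|),\qquad \mathcal V_b=\mathcal W+G_b .
\end{gather*}
The term $G_b$ will make $\mathcal V_b$ decrease at a uniform rate near $\mathcal S$. The parameter $b$ enters only the analysis, where it is matched to the noise.

\begin{prop}\label{prop:fun}
These quantities have the following properties.
\begin{itemize}
\item[(i)] $\mathcal S$ is a closed smooth hypersurface that does not contain the zero error.
\item[(ii)] $\phi(z)v$ is well defined on $\X$ and locally Lipschitz off $\mathcal S$. It is $\omega$-continuous, with constants $K$ that do not depend on $\omega$.
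\item[(iii)] $|z|\le1+\frac12\|\eps\|^2$, and $0\le zH_b'(z)\le1+\|\eps\|^2$ for $z\neq0$.
\item[(iv)] $\frac15N^2\le\mathcal V_b\le5N^2$ on $\X$, for every $b\ge0$.
\end{itemize}
\end{prop}

\begin{proof}
If $v=0$, then $|z|=1$. So $\partial z/\partial\eps=-v\ne0$ on $\mathcal S$, which gives (i).

Replacing $q$ by $-q$ reverses both $\phi(z)$ and $v$, so their product is unchanged. By \eqref{eq:dist}, quaternions with $q\cdot\tilde q\ge0$ satisfy $2\|q-\tilde q\|\le\|Q-\tilde Q\|_F$. The concave function $\omega$ is locally Lipschitz on $(0,\infty)$ and subadditive, whence $|\phi(z)-\phi(\tilde z)|\le2\omega(|z-\tilde z|)$. Since $z$ is a polynomial in $(q,\eps)$, (ii) follows.

The Cauchy--Schwarz inequality gives $|z|\le(1+\|\eps\|^2)^{1/2}$. Also $zH_b'(z)\le|z|/\omega(|z|)\le\max\{1,|z|\}$. This proves (iii).

From $\frac12\|v\|^2\le1-|y|\le\|v\|^2$ we get
\[
\tfrac12\|v\|^2-\|v\|\|\eps\|\le1-|z|\le\|v\|^2+\|v\|\|\eps\|.
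\]
If $|z|<1$, the average of the nonincreasing function $1/\omega$ over $[|z|,1]$ is at most $M$, so $0\le G_b\le1-|z|$. If $|z|\ge1$, then $-\frac12\|\eps\|^2\le1-|z|\le G_b\le0$. In both cases
\begin{align*}
\mathcal V_b&\ge\|v\|^2-2\|v\|\|\eps\|+\tfrac32\|\eps\|^2,\\
\mathcal V_b&\le3\|v\|^2+3\|v\|\|\eps\|+2\|\eps\|^2.
\end{align*}
The eigenvalues of these quadratic forms are $(5\pm\sqrt{17})/4$ and $(5\pm\sqrt{10})/2$. All lie in $[\frac15,5]$, which proves (iv).
\end{proof}

\subsection{Error Dynamics}

The first controller is
\begin{equation}
u=u_f-\frac{k^2}{2}\phi(z)Jv-\Big(k+\frac{\|e_\Omega\|^2}{4k}\Big)Je_\Omega.\label{eq:u}
\end{equation}
Its cubic term is chosen so that the drift of $z$ vanishes on $\mathcal S$.

\begin{prop}\label{prop:dyn}
Let $\tau=kt$, $\Sigma=\nu J^{-1}/(2k^{3/2})$, and let $\tilde B(\tau)=\sqrt k\,B(\tau/k)$, which is a standard Brownian motion. Under \eqref{eq:u},
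\begin{align}
dy&=(z-y)\,d\tau,\label{eq:dy}\\
d\eps&=-\{(1+\|\eps\|^2)\eps+\tfrac14\phi(z)v\}\,d\tau+\Sigma\,d\tilde B,\label{eq:deps}\\
dz&=\{-\|\eps\|^2z+\tfrac14\phi(z)\|v\|^2\}\,d\tau-v\cdot\Sigma\,d\tilde B.\label{eq:dz}
\end{align}
\end{prop}

\begin{proof}
By \eqref{eq:quat}, $dy=-v\cdot\eps\,d\tau$ and $dv=(y\eps+v\times\eps)\,d\tau$. The first identity is \eqref{eq:dy}. Substituting \eqref{eq:u} into \eqref{eq:err} gives \eqref{eq:deps}. Since $v$ has finite variation, $dz=dy-\eps\cdot dv-v\cdot d\eps$. The drift of this expression is
\[
-v\cdot\eps-y\|\eps\|^2+(1+\|\eps\|^2)\,v\cdot\eps+\tfrac14\phi(z)\|v\|^2,
\]
which reduces to the drift in \eqref{eq:dz}.
\end{proof}

\subsection{Attitude Tracking}

\begin{prop}\label{prop:track}
Let $M<\infty$ and $k>0$, and let $R_d$ be any smooth command. The feedback \eqref{eq:u} is $\omega$-continuous, and the following statements hold.
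\begin{itemize}
\item[(i)] Let $\nu=0$. From every initial error outside $\mathcal S$, the solution is unique, exists for all $t\ge0$, never meets $\mathcal S$, and satisfies
\begin{equation}
N(t)\le5N(0)\exp\Big(-\frac{kt}{40M}\Big).\label{eq:det}
\end{equation}
In particular, the zero error is uniformly almost globally exponentially stable.
\item[(ii)] Let $\nu>0$ and $\chi=\lambda_{\min}^2(J)/\lambda_{\max}^2(J)$. From every initial error in $\X$ there is a weak solution on $[0,\infty)$, and every weak solution satisfies
\begin{align}
\mathbb E[N(t)^2]\le{}&25N(0)^2\exp\Big(-\frac{\chi kt}{40M}\Big)\nonumber\\
&+\frac{100M\tr(J^{-2})}{\chi k^3}\,\nu^2.\label{eq:sto}
\end{align}
\end{itemize}
\end{prop}

\begin{proof}
The continuity claim follows from Proposition~\ref{prop:fun}(ii).

(i) Consider a solution while $z\ne0$. By Proposition~\ref{prop:dyn}, $d\mathcal W/d\tau$ equals
\begin{align*}
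A={}&-4(1+\|\eps\|^2)\|\eps\|^2+2|z|\|\eps\|^2\\
&-\phi(z)\,v\cdot\eps-\tfrac12|\phi(z)|\|v\|^2.
\end{align*}
As $|\phi|\le1$, the second line is at most $\frac12\|\eps\|^2$. With Proposition~\ref{prop:fun}(iii), this gives
\begin{equation}
A\le-\tfrac32(1+\|\eps\|^2)\|\eps\|^2.\label{eq:A}
\end{equation}
Next, $H_0'=1/\phi$, so
\[
M\frac{dG_0}{d\tau}=\|\eps\|^2zH_0'(z)-\tfrac14\|v\|^2.
\]
Using Proposition~\ref{prop:fun}(iii), (iv) and $M\ge1$, we find
\[
\frac{d\mathcal V_0}{d\tau}\le-\frac12\|\eps\|^2-\frac{\|v\|^2}{4M}\le-\frac{\mathcal V_0}{20M}.
\]
Hence \eqref{eq:det} holds, and $\eps$ is bounded, as long as $z\ne0$. By \eqref{eq:dz}, $d|z|/d\tau\ge-\|\eps\|^2|z|$, so $z$ cannot vanish in finite time. The solution therefore exists for all time in the region where the vector field is locally Lipschitz, and it is unique.

(ii) If the term $\frac14\phi(z)v$ is deleted from \eqref{eq:deps}, the equation for $(Q,\eps)$ has smooth coefficients. Its solution does not explode, because the drift of $\|\eps\|^2$ is at most $\tr(\Sigma^2)$. The deleted term is bounded and $\Sigma$ is invertible, so Girsanov's theorem gives a weak solution of the full equation.

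Take any weak solution, and set $b=2\lambda_{\max}^2(\Sigma)>0$. Then
\begin{equation}
\tfrac12\chi b\|v\|^2\le\|\Sigma v\|^2\le\tfrac12b\|v\|^2.\label{eq:Sig}
\end{equation}
We use the It\^o--Tanaka and occupation times formulas~\cite[Ch.~VI, \S1]{RevYor} in two forms. First, $|z|$ equals $|z(0)|+\int\operatorname{sgn}(z)\,dz$ plus a nondecreasing local time. Second, It\^o's formula holds for functions of $z$ with a locally Lipschitz derivative.

The local time enters $\mathcal W$ with a negative sign. So, apart from a local martingale and a nonincreasing process, $\mathcal W$ has drift $A+2\tr(\Sigma^2)$.

Put $\alpha=z\phi(z)\ge0$. Concavity gives $0\le z^2\phi'(z)\le\alpha$, where $\phi'$ is the right derivative and the product is taken to be zero at $z=0$. The function $H_b'(z)=z/(\alpha+b)$ is locally Lipschitz, with
\[
H_b''(z)=\frac{b-z^2\phi'(z)}{(\alpha+b)^2}\ge\frac{b-\alpha}{(\alpha+b)^2}.
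\]
Together with \eqref{eq:Sig}, this yields
\begin{align*}
\tfrac14\phi(z)&H_b'(z)\|v\|^2+\tfrac12H_b''(z)\|\Sigma v\|^2\\
&\ge\frac{\|v\|^2}{4}\,\frac{\alpha(\alpha+b)+\chi b^2-\alpha b}{(\alpha+b)^2}\\
&=\frac{\|v\|^2}{4}\,\frac{\alpha^2+\chi b^2}{(\alpha+b)^2}\ge\frac{\chi}{8}\|v\|^2.
\end{align*}
The last bound holds on $\mathcal S$ as well, and it does not involve $\nu$. By \eqref{eq:dz}, the drift of $MG_b$ is therefore at most $(1+\|\eps\|^2)\|\eps\|^2-\frac{\chi}{8}\|v\|^2$. Adding \eqref{eq:A}, the drift of $\mathcal V_b$ is at most
\[
-\frac{\|\eps\|^2}{2}-\frac{\chi\|v\|^2}{8M}+2\tr(\Sigma^2)\le-\frac{\chi\mathcal V_b}{40M}+2\tr(\Sigma^2).
\]
Multiply $\mathcal V_b$ by $e^{\chi\tau/(40M)}$, stop the process when $\|\eps\|$ reaches a large level, and take expectations. Letting the level tend to infinity, Fatou's lemma gives
\[
\mathbb E[\mathcal V_b(\tau)]\le\mathcal V_b(0)e^{-\chi\tau/(40M)}+\frac{80M}{\chi}\tr(\Sigma^2).
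\]
Now \eqref{eq:sto} follows from Proposition~\ref{prop:fun}(iv) and the identity $\tr(\Sigma^2)=\nu^2\tr(J^{-2})/(4k^3)$.
\end{proof}

\subsection{Attitude Stabilization with Unknown Inertia}

The cancellation in \eqref{eq:dz} requires $J$. The second feedback avoids it by being nonsmooth only on
\[
\mathcal Z=\{x\in\X\,|\,y=0,\ e_\Omega=0\},
\]
the set of half turns at rest, which consists of equilibria for every inertia. Fix $p>1$, and for $s>0$ define
\begin{gather*}
L(s)=\Big(1+\frac1{4p}\log\Big(1+\frac1s\Big)\Big)^p,\\
\eta(s)=-\frac{sL'(s)}{L(s)}=\frac1{4(1+s)L(s)^{1/p}}.
\end{gather*}
Then $L\ge1$ is decreasing, $\eta\le\frac14$, $|s\eta'(s)|\le\eta(s)$, and $\eta(s)\to0$ as $s\to0$. It follows that $\sqrt s\,L^2$, $\sqrt s\,L$, $sL$ and $sL^2$ are increasing. Since $p>1$, we also have $\int_0^1ds/(sL(s))<\infty$.

We use the smooth functions
\[
\rho=y^2=\tfrac14(1+\tr Q),\qquad g=yv=\tfrac14(Q-Q^T)^\vee.
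\]
They satisfy $\|g\|^2=\rho(1-\rho)$, $\dot\rho=-g\cdot e_\Omega$ and $\|\dot g\|\le\|e_\Omega\|$. For gains $k_R,k_\Omega>0$ and $x\notin\mathcal Z$, define $\sigma\ge\rho$, $\sigma>0$, by
\begin{equation}
(\sigma-\rho)L(\sigma)^2=\Big(\frac{k_\Omega}{2k_R}\Big)^2\|e_\Omega\|^2.\label{eq:sigma}
\end{equation}
The left side tends to zero as $\sigma\downarrow\rho$, and its derivative in $\sigma$ is at least $L^2/2$. So $\sigma$ is unique and smooth off $\mathcal Z$. Let
\begin{equation}
\kappa=-k_RL(\sigma)^2g-k_\Omega L(\sigma)e_\Omega,\label{eq:kappa}
\end{equation}
and set $\sigma=0$, $\kappa=0$ on $\mathcal Z$.

\begin{prop}\label{prop:free}
Let $p>1$, $k_R,k_\Omega>0$ and $J=J^T>0$ be arbitrary.
\begin{itemize}
\item[(i)] $\kappa$ is smooth off $\mathcal Z$. There is a constant $K$ such that, for all distinct $x,\tilde x\in\X$ and $h=\|x-\tilde x\|$,
\[
\|\kappa(x)-\kappa(\tilde x)\|\le Kh\log^{2p}(2+1/h).
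\]
\item[(ii)] If $R_d$ is constant, the input $u=\kappa$, which does not involve $J$, makes the zero error uniformly almost globally exponentially stable.
\item[(iii)] The same conclusion holds for every smooth command with $u=u_f+\kappa$.
\end{itemize}
The constants $C,\lambda$ and the exceptional set may depend on $J$, $p$ and the gains.
\end{prop}

\begin{proof}
In cases (ii) and (iii), the error dynamics is
\begin{equation}
\dot Q=Q\hat e_\Omega,\qquad J\dot e_\Omega=\kappa-\iota\,e_\Omega\times Je_\Omega,\label{eq:cl}
\end{equation}
with $\iota=1$ and $\iota=0$, respectively. Measure time in units of $t_0=k_\Omega/(2k_R)$, and replace $e_\Omega$ by $t_0e_\Omega$ and $J$ by $J/(k_Rt_0^2)$. This reduces the problem to $k_R=1$, $k_\Omega=2$. Below, $c$ and $\bar c$ denote positive constants that may change from line to line, and $L,\eta$ without an argument are evaluated at $\sigma$. With $w=e_\Omega/L$, equation \eqref{eq:sigma} reads
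\[
\sigma=\rho+\|w\|^2,\quad\text{so that}\quad\|g\|,\|w\|\le\sqrt\sigma .
\]

\emph{Regularity.} Differentiating \eqref{eq:sigma} gives
\[
(1-2\eta\|w\|^2/\sigma)\,d\sigma=d\rho+2w\cdot de_\Omega/L.
\]
Hence $\|D\sigma\|\le\bar c\sqrt\sigma$ and $\|DL\|\le\bar cL/\sqrt\sigma$, where $D$ is the derivative with respect to the state. It follows that $\|D\kappa\|\le\bar cL^2$.

Let $r=(\rho+\|e_\Omega\|^2)^{1/2}$ and $\Lambda(r)=\log^{2p}(2+1/r)$. We have $\sigma\le r^2\le\sigma L^2$, and $\sigma L^2\le L(1)^2\sqrt\sigma$ when $\sigma\le1$. Thus $L^2\le\bar c\Lambda(r)$, and
\[
\|\kappa\|\le\bar c\,r\Lambda(r),\qquad\|D\kappa\|\le\bar c\,\Lambda(r).
\]
It suffices to prove (i) when $h$ is the Riemannian distance, which is equivalent to the Euclidean one and makes $r$ 1-Lipschitz. If $r(x)\ge2h$, we integrate the second bound along a shortest path, on which $r\ge h$. Otherwise $r\le3h$ at both points, and we apply the first bound to each. This proves (i).

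\emph{Rescaled dynamics.} Put
\[
a=-J^{-1}(g+2w+\iota\,w\times Jw),
\]
so that $\dot e_\Omega=L^2a$. Define $\vartheta$ by $\dot L=-L^2\vartheta$, that is, $\eta\dot\sigma=L\sigma\vartheta$. Off $\mathcal Z$, the system \eqref{eq:cl} becomes
\begin{equation}
\dot Q=L\,Q\hat w,\qquad\dot w=L\,(a+\vartheta w).\label{eq:resc}
\end{equation}
Substituting this into $\dot\sigma=\dot\rho+2w\cdot\dot w$, we obtain
\begin{equation}
\vartheta=\eta\,\frac{w\cdot(2a-g)}{\sigma-2\eta\|w\|^2}.\label{eq:theta}
\end{equation}
The denominator is at least $\sigma/2$. Therefore $|\vartheta|\le\bar c\,\eta\,(1+\sqrt\sigma)\le\bar c$.

\emph{Lyapunov function.} Define
\begin{gather*}
P(\rho)=\int_\rho^1L(s)^2ds,\qquad E=\tfrac12e_\Omega\cdot Je_\Omega+P(\rho),\\
F=L\,g\cdot Je_\Omega,\qquad\mathcal U=E+\beta F,
\end{gather*}
for a small $\beta>0$. The function $P(y^2)$ is $C^1$ in $y$, and
\[
\dot E=\{L(\rho)^2-L^2\}\,g\cdot e_\Omega-2L\|e_\Omega\|^2,
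\]
where the first term is zero if $\rho=0$. Since $\sqrt s\,L(s)^2$ is increasing,
\[
0\le\sqrt\rho\,\{L(\rho)^2-L^2\}\le(\sqrt\sigma-\sqrt\rho)L^2\le L\|e_\Omega\|.
\]
As $\|g\|\le\sqrt\rho$, this shows $\dot E\le-L^3\|w\|^2$, whatever $J$ is. The bounds on $\vartheta$, $g$ and $\dot g$ give
\begin{align*}
\dot F&=L^3\{g\cdot Ja-\vartheta\,g\cdot Jw+(\dot g/L)\cdot Jw\}\\
&\le L^3\{-\|g\|^2+\bar c\|g\|\|w\|+\bar c\|w\|^2\}.
\end{align*}
Also $\|v\|^2\le P(\rho)\le P(0)\|v\|^2$. Moreover $L\|g\|\le L(1)\|v\|$, because $L\le L(\rho)$ and $\sqrt s\,L(s)$ is increasing. For sufficiently small $\beta$, we conclude that
\begin{equation}
cN^2\le\mathcal U\le\bar cN^2,\qquad\dot{\mathcal U}\le-cL^3(\|g\|^2+\|w\|^2).\label{eq:U}
\end{equation}

\emph{Uniform decay.} Suppose first that $\sigma\ge\frac12$. Then $1\le L\le L(\frac12)$, and either $\rho\ge\frac14$ or $\|w\|^2\ge\frac14$. In both cases $\|g\|^2+\|w\|^2\ge cN^2$, so $\dot{\mathcal U}\le-c\,\mathcal U$.

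Now suppose that $0<\sigma<\frac12$. Then $\|g\|^2+\|w\|^2\ge\sigma/2$. Let $\delta=|\mathcal U-P(0)|$. From $L(s)^2\le L^2\sqrt{\sigma/s}$ for $s\le\sigma$, we get $P(0)-P(\rho)\le2\sigma L^2$. The other two terms of $\mathcal U$ are bounded by $\bar c\,\sigma L^2$. Hence
\[
\delta\le c_1\sigma L^2\le\delta_1:=c_1L(1)^2
\]
for a constant $c_1\ge1$. Since $sL(s)$ increases and $L(s)$ decreases,
\[
\delta L(\delta)\le c_1\sigma L^2\,L(c_1\sigma L^2)\le c_1\sigma L^3\qquad(\delta>0).
\]
By \eqref{eq:U}, $\dot{\mathcal U}\le-c\,\delta L(\delta)$ in this case.

Let $m(s)=1/(|s|L(|s|))$ for $0<|s|\le\delta_1$, and $m(s)=0$ otherwise. Then $m_1=\int_\R m(s)\,ds$ is finite. Along a nonzero solution off $\mathcal Z$, the function $\mathcal U$ is strictly decreasing. The two cases show that the continuous function
\[
\log\mathcal U(t)+\int_0^{\mathcal U(t)}m(s-P(0))\,ds
\]
has derivative at most $-c$, except at no more than three instants. Therefore
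\begin{equation}
\mathcal U(t)\le e^{m_1}\,\mathcal U(0)\,e^{-ct}.\label{eq:Ut}
\end{equation}
In particular, the solution and its derivative are bounded. It either avoids $\mathcal Z$ for all $t\ge0$, and is then unique and satisfies \eqref{eq:UE}, or it reaches a point of $\mathcal Z$ in finite time. Let $\mathcal D$ be the set of initial states of the first kind. It is positively invariant. It contains the open set $\{\mathcal U<P(0)\}$, since $\mathcal U$ tends to $P(0)$ at $\mathcal Z$. Every solution from $\mathcal D$ enters that set, so $\mathcal D$ is open by continuous dependence off $\mathcal Z$.

\emph{The exceptional set.} The map $(Q,e_\Omega)\mapsto(Q,w)$ is a diffeomorphism of $\X\setminus\mathcal Z$, and it extends to a homeomorphism fixing $\mathcal Z$. By \eqref{eq:resc}, it carries the orbits of \eqref{eq:cl} off $\mathcal Z$ to orbits of
\begin{equation}
Q'=Q\hat w,\qquad w'=a+\vartheta w.\label{eq:C1}
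\end{equation}
Near $\mathcal Z$, the numerator and denominator of the fraction in \eqref{eq:theta} are $O(\sigma)$, and their derivatives in $(Q,w)$ are $O(\sqrt\sigma)$. The derivative of $\eta(\sigma)$ is $O(\eta/\sqrt\sigma)$. As the denominator is at least $\sigma/2$,
\[
\|\vartheta w\|\le\bar c\,\eta\sqrt\sigma,\qquad\|D(\vartheta w)\|\le\bar c\,\eta .
\]
Since $\eta\to0$ at $\mathcal Z$, the field \eqref{eq:C1} extends to a $C^1$ field that vanishes on $\mathcal Z$, and $\vartheta w$ does not contribute to its linearization there. At a point of $\mathcal Z$ with unit rotation axis $n$, the linearization contains the closed subsystem
\[
y'=-\tfrac12n\cdot w,\qquad Jw'=-yn-2w.
\]
This subsystem has a positive eigenvalue, because the equation $\mu=\frac12n\cdot(\mu J+2I)^{-1}n$ has a root $\mu>0$.

We apply the center-stable manifold theorem~\cite[Thm.~III.7]{Shu} to the time-one map of \eqref{eq:C1}. It states that a fixed point of a $C^1$ local diffeomorphism has a neighborhood in which all points whose forward iterates never leave lie on a $C^1$ disc, tangent to the generalized eigenspaces with eigenvalues of modulus at most one. Here each disc has dimension at most five, and finitely many of the neighborhoods cover $\mathcal Z$.

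A solution of \eqref{eq:cl} that reaches $\mathcal Z$ corresponds to an orbit of \eqref{eq:C1} converging to a point of $\mathcal Z$. This takes infinite time in \eqref{eq:C1}, by uniqueness for $C^1$ fields. So the orbit lies on one of the discs at some integer time. Its initial state thus belongs to a countable union of preimages of null sets under $C^1$ local diffeomorphisms. Hence $\mathcal D$ has full measure, which proves (ii) and (iii).
\end{proof}

\subsection{Necessity of the Integral Condition}

We now show that the assumption $M<\infty$ cannot be weakened.

\begin{prop}\label{prop:nec}
Fix a smooth command, a modulus $\omega$, and an $\omega$-continuous feedback $u(t,R,\Omega)$.
\begin{itemize}
\item[(i)] Let $\nu=0$. Suppose that from each initial error in a dense subset of $\X$, some solution satisfies \eqref{eq:UE} for all $t\ge0$. Let $T=\lambda^{-1}\log(4C)$, and let $K$ be a constant in \eqref{eq:mod} for the closed-loop vector field of \eqref{eq:err} on $[0,T]\times\{N\le2C\}$. Then
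\begin{equation}
\lambda M\le K\log(4C).\label{eq:low}
\end{equation}
In particular, $M<\infty$.
\item[(ii)] Suppose that there are $C,\lambda>0$ and a function $\zeta$, with $\zeta(\nu)\to0$ as $\nu\to0$, such that for all small $\nu>0$ and every initial error, some weak solution satisfies
\[
\mathbb E[N(t)^2]\le C^2N(0)^2e^{-2\lambda t}+\zeta(\nu)\quad(t\ge0).
\]
Then $M<\infty$.
\end{itemize}
\end{prop}

\begin{proof}
(i) Let $n$ be a unit vector. The states with $q=(\cos s,n\sin s)$, $s\in[0,\pi]$, and $e_\Omega=0$ describe one full turn at rest. Fix $h\in(0,1)$. By density, we can choose initial errors $x_0,\dots,x_\ell$ in the given set, with quaternions $q_0,\dots,q_\ell$ near this path, such that
\[
N(x_j)\le2,\qquad\|x_{j+1}-x_j\|\le h,\qquad q_j\cdot q_{j+1}>0.
\]
We also require $N(x_0),N(x_\ell)\le1/(2C)$ and $y_0>0>y_\ell$.

From each $x_j$, follow a solution satisfying \eqref{eq:UE}, and continue $q_j$ along it. All these solutions stay in $\{N\le2C\}$, and $\|v_j(T)\|\le\frac12$. On the first and the last, $\|v\|\le\frac12$ at all times, so $y_0(T)>0>y_\ell(T)$. Consequently $y_j(T)$ and $y_{j+1}(T)$ have opposite signs for some $j$, and
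\[
q_j(T)\cdot q_{j+1}(T)\le-\tfrac34+\tfrac14<0.
\]
This inner product vanishes at some earlier time. By \eqref{eq:dist}, the distance $\Delta$ between the two solutions is then at least $\sqrt8$. Thus $\Delta$ passes from $h$ to $1$ within $[0,T]$. Since $\dot\Delta\le K\omega(\Delta)$ wherever $\Delta>0$, we get $\int_h^1ds/\omega(s)\le KT$. Letting $h\to0$ proves \eqref{eq:low}.

(ii) Assume $M=\infty$. Fix an initial error and a maximal noise-free solution $x$ from it, which exists by Peano's theorem. Let $[0,T_1]$ lie in its interval of existence, and let $\Delta$ be its distance from the given weak solution. Until $\Delta$ reaches $1$,
\[
\Delta(t)\le h_\nu+K_1\int_0^t\omega(\Delta(s))\,ds\qquad(t\le T_1),
\]
where $h_\nu=\nu\|J^{-1}\|\max_{t\le T_1}\|B(t)\|$ and $K_1$ does not depend on $\nu$. Denote the right side by $Y(t)$. Then $\dot Y\le K_1\omega(Y)$, so
\[
\int_{h_\nu}^{Y(t)}\frac{ds}{\omega(s)}\le K_1T_1.
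\]
As $M=\infty$ and $h_\nu\to0$ in probability, $\max_{t\le T_1}\Delta(t)\to0$ in probability. Fatou's lemma now shows that $x$ satisfies \eqref{eq:UE} on its interval of existence. It is therefore bounded and exists for all $t\ge0$. The initial error was arbitrary, so (i) gives $M<\infty$, a contradiction.
\end{proof}

\subsection{Properties}

Propositions~\ref{prop:track} and~\ref{prop:nec} show that, for known inertia, uniform almost global exponential tracking by an $\omega$-continuous memoryless feedback is possible if and only if $M<\infty$. It fails for locally Lipschitz feedback, and for the modulus $s\log(1/s)$. It holds for $s\log^p(1/s)$ with any $p>1$.

The rate in \eqref{eq:det} can be made as large as desired by increasing $k$. For fixed $k$, the controller \eqref{eq:u} has $C=5$ and a constant $K$ independent of $\omega$. By \eqref{eq:low}, no feedback with these constants has a rate above $K\log(20)/M$, and ours has the rate $k/(40M)$. The order $1/M$ is therefore optimal. We have not optimized the numerical constants.

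The results have the following limits. Without noise, both controllers admit solutions that rest at a half turn, and some exceptional set is forced by topology. Estimate \eqref{eq:sto} concerns white torque noise, and it does not cover adversarial disturbances or measurement errors. The controller \eqref{eq:u} needs the exact inertia and grows cubically in $e_\Omega$. The feedback \eqref{eq:kappa} grows only linearly and needs no inertia, but we prove no noise estimate for it. Its modulus has a logarithmic exponent above two, and we do not know whether the inertia-free problem can be solved with an exponent between one and two.

\section{Example}\label{sec:ex}

We compare two choices of $\omega$ in \eqref{eq:u} by direct estimates. Let $\nu=0$ and $e_\Omega(0)=0$, with an initial error angle $\theta_0\in(2\pi/3,\pi)$. Then $z(0)=y(0)=\cos(\theta_0/2)$, and both $z$ and $y$ stay positive. Let $t_*$ be the first time at which the angle equals $120^\circ$, that is, $y=\frac12$.

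For the Lipschitz choice $\omega(s)=\min\{s,1\}$, equation \eqref{eq:dz} gives $dz/d\tau\le z/4$. By \eqref{eq:dy}, $y(\tau)\le y(0)e^{\tau/4}$, so
\[
t_*\ge\frac4k\log\frac1{2\cos(\theta_0/2)}.
\]
This exceeds $23/k$ at the angle $\theta_0=0.999\pi$ used in~\cite{Lee10}, and it diverges as $\theta_0\to\pi$.

Now take $\omega(s)=\min\{\sqrt s,1\}$, which gives the same linearization at the zero error. By \eqref{eq:deps}, $\|\eps\|\le\frac14$. Before $t_*$ we have $\|v\|^2\ge\frac34$ and $z<1$, so
\[
\frac{dz}{d\tau}\ge-\frac z{16}+\frac{3\sqrt z}{16}\ge\frac{\sqrt z}8.
\]
Hence $z\ge\tau^2/256$, and \eqref{eq:dy} gives $y\ge(\tau^2-2\tau)/256$. It follows that $t_*\le12.4/k$ for every $\theta_0\in(2\pi/3,\pi)$.

\section{Conclusion}

A memoryless attitude controller need not be discontinuous to converge exponentially with constants that are uniform over almost all initial states. When the inertia is known, the admissible moduli of continuity are exactly those with a finite Osgood integral. The same condition characterizes mean-square estimates that hold from every initial state uniformly as white torque noise vanishes. For a fixed command, the noise-free estimate can also be obtained with no knowledge of the inertia, by a feedback that is Lipschitz up to a power of a logarithm.

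\begin{thebibliography}{99}

\bibitem{BhaBer} S.~P. Bhat and D.~S. Bernstein, ``A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon,'' \emph{Systems \& Control Letters}, vol.~39, 2000.

\bibitem{Kod} D.~E. Koditschek, ``Application of a new Lyapunov function to global adaptive attitude tracking,'' in \emph{Proc. IEEE Conf. Decision and Control}, 1988.

\bibitem{ChaSanMcC} N.~A. Chaturvedi, A.~K. Sanyal, and N.~H. McClamroch, ``Rigid-body attitude control,'' \emph{IEEE Control Systems Magazine}, vol.~31, 2011.

\bibitem{Lee10} T.~Lee, ``Geometric tracking control of the attitude dynamics of a rigid body on SO(3),'' arXiv:1010.1725, 2010.

\bibitem{MaySanTee} C.~G. Mayhew, R.~G. Sanfelice, and A.~R. Teel, ``Quaternion-based hybrid control for robust global attitude tracking,'' \emph{IEEE Trans. Automatic Control}, vol.~56, 2011.

\bibitem{WanTay} M.~Wang and A.~Tayebi, ``Hybrid feedback for global tracking on matrix Lie groups SO(3) and SE(3),'' arXiv:2012.12470, 2020.

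\bibitem{Lee15} T.~Lee, ``Global exponential attitude tracking controls on SO(3),'' \emph{IEEE Trans. Automatic Control}, vol.~60, pp.~2837--2842, 2015.

\bibitem{BerAbdTay} S.~Berkane, A.~Abdessameud, and A.~Tayebi, ``Hybrid global exponential stabilization on SO(3),'' \emph{Automatica}, vol.~81, pp.~279--285, 2017.

\bibitem{Lop} B.~T. Lopez, ``New insights into cascaded geometric flight control: From performance guarantees to practical pitfalls,'' arXiv:2512.24377.

\bibitem{LeeChaEun} T.~Lee, D.~E. Chang, and Y.~Eun, ``Semi-global attitude controls bypassing the topological obstruction on SO(3),'' arXiv:1708.07649, 2017.

\bibitem{BohSan} J.~Bohn and A.~K. Sanyal, ``Almost global finite-time stabilization of rigid body attitude dynamics using rotation matrices,'' \emph{Int. J. Robust and Nonlinear Control}, vol.~26, 2016.

\bibitem{Osg} W.~F. Osgood, ``Beweis der Existenz einer L\"osung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy--Lipschitz'schen Bedingung,'' \emph{Monatshefte f\"ur Mathematik und Physik}, vol.~9, 1898.

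\bibitem{BafBal} R.~Bafico and P.~Baldi, ``Small random perturbations of Peano phenomena,'' \emph{Stochastics}, vol.~6, 1982.

\bibitem{DelFla} F.~Delarue and F.~Flandoli, ``The transition point in the zero noise limit for a 1D Peano example,'' \emph{Discrete and Continuous Dynamical Systems}, vol.~34, 2014.

\bibitem{MurSweKar} R.~Murray, B.~Swenson, and S.~Kar, ``Revisiting normalized gradient descent: Fast evasion of saddle points,'' arXiv:1711.05224, 2017.

\bibitem{PolEfiPer} A.~Polyakov, D.~Efimov, and W.~Perruquetti, ``Finite-time and fixed-time stabilization: Implicit Lyapunov function approach,'' \emph{Automatica}, vol.~51, 2015.

\bibitem{RevYor} D.~Revuz and M.~Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd~ed. Springer, 1999.

\bibitem{Shu} M.~Shub, \emph{Global Stability of Dynamical Systems}. Springer, 1987.

\end{thebibliography}

\end{document}
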